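# A Short Convergence Proof for the Biased Newton Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Echebest, Guardarucci, Scolnik and Vacchino introduced a method that minimizes a $C^2$ quasiconvex function with compact level sets by using gradients at points lying exactly on the current level surface. They proved that its limit points are stationary. They also proved that convergence is quadratic near a stationary point at which the Hessian is positive definite, provided the Hessian is Lipschitz continuous. A short, self-contained proof of these results is given. The main estimate follows from a scalar identity for three points of a level surface and an expansion in an orthogonal basis that the algorithm itself produces. The resulting constant does not depend on the dimension. If the Hessian is only continuous, the same argument gives superlinear convergence to such a point.

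**Keywords:** quasiconvex functions, level sets, quadratic convergence.

## 1 Introduction

We consider the problem $\min_{x\in\Omega}f(x)$, where $\Omega\subset\mathbb R^n$ is open and convex, $f\in C^2(\Omega)$, and the level sets of $f$ are convex and compact. The method of Echebest, Guardarucci, Scolnik and Vacchino [6] (2000) travels along at most $n$ chords of the level surface through the current point $x$, arrives at a point $y^j$, and searches towards the midpoint of $x$ and $y^j$. For a strictly convex quadratic this is Newton's direction, whose description by supporting hyperplanes was also studied by Gaudioso and Monaco [7] (1994). The main result of [6] is that the method converges globally, and quadratically near a stationary point with positive definite Hessian when the Hessian is Lipschitz continuous. The purpose of this paper is to prove that result more simply.

The difficulty is to show that the vector $r=\nabla f(x)+\nabla f(y^j)$ is $O(\|\nabla f(x)\|^2)$, even though some chords may be far shorter than others. The only earlier proof known to us is in Appendix B of [6]. It estimates the differences between consecutive scaling factors of the gradients, bounds the pseudoinverse of the matrix of chords by an argument of Dennis et al. [5] (1991), and then perturbs a finite difference system. Its pseudoinverse bound grows exponentially with $n$.

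None of these three steps is needed here. We test $r$ against the chords that *end at the last point* $y^j$. Each of these inner products is a difference of two nearly equal numbers, by identity (4.6) below. Two subtractions then give the coordinates of $r$ in an orthogonal basis, and Parseval's identity finishes the estimate.

Several ingredients come from [6] and are proved again here: the validation of the algorithm, the outline of the global argument, the Taylor bounds on chords, and the passage from $r$ to the gradient at the midpoint. Our Lemma 4.1 is a form of their Lemma B.3, with a direct proof. The line search argument is the classical one of Wolfe [9] (1969). Directions given by shortest vectors in a hull of gradients are familiar from Wolfe [10] (1975) and Hestenes [8] (1980), and Cohen [4] (1972) proved an analogous $n$-step quadratic rate for restarted conjugate gradients. The method of ellipcenters of Behling et al. [1] (2025), [2] (2026), also studied by Bello-Cruz [3] (2026), uses only the first of the chords and is a different iteration. No result of these works is assumed below.

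The algorithm is recalled in Sections 2 and 3, and Section 3 also proves global convergence. Section 4 contains the new estimate and the rate of convergence. Section 5 treats pseudoconvex functions. We do not consider the variant with approximate level points described in Appendix A of [6].

## 2 The direction and its orthogonality relations

The hypotheses in the first sentence of the Introduction hold throughout. We write $H=\nabla^2f$ and
$$L(x)=\{u\in\Omega: f(u)\le f(x)\},\qquad C(x)=\{u\in\Omega: f(u)=f(x)\}.$$
Norms are Euclidean for vectors and spectral for matrices.

The quadratic case suggests the proof. There $C(x)$ is a sphere in the metric of $H$, and the construction below gives the triangle $x,y^i,y^j$ a right angle at $y^i$. By Thales' theorem, the midpoint of $x$ and $y^j$ is the center of the circle through the three points. The gradient at the midpoint is therefore orthogonal to $y^j-y^i$ (compare [6, Lemma 2.2]). In Section 4 we measure by how much this orthogonality fails for a general function.

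### 2.1 The points on the level surface

Let $V_i$ be the span of $g^1-g^0,\dots,g^i-g^0$, with $V_0=\{0\}$, and let $P^i$ be the orthogonal projector onto $V_i^\perp$.

**Algorithm 2.1** ([6]): Let $x$ satisfy $\nabla f(x)\ne0$.

*Step 1.* Put $y^0=x$, $\alpha_0=1$, $g^0=\nabla f(x)$, $i=0$.

*Step 2.* Put $p^i=-P^ig^i=-P^ig^0$. If $p^i=0$, put $j=i$ and stop, returning $d=(y^j-x)/2$.

*Step 3.* Choose $h_i>0$ with $y^{i+1}=y^i+h_ip^i\in C(x)$. Put $g^{i+1}=\alpha_{i+1}\nabla f(y^{i+1})$, where
$$\alpha_{i+1}\nabla f(y^{i+1})^T(y^{i+1}-x)=\nabla f(x)^T(x-y^{i+1}),$$
or $\alpha_{i+1}=1$ if $\nabla f(y^{i+1})=0$. Increase $i$ by one and return to Step 2.

The definition of $p^i$ gives
$$\alpha_i\nabla f(y^i)^Tv=\nabla f(x)^Tv=-(p^i)^Tv\qquad\text{for all }v\perp V_i. \tag{2.1}$$
The spaces $V_i$ increase, so (2.1) applies to $v=p^l$ and to $v=y^l-y^i$ whenever $l\ge i$.

Since $L(x)$ is convex,
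$$\nabla f(y)^T(u-y)\le0\qquad\text{for } y\in C(x),\ u\in L(x). \tag{2.2}$$
The inequality is strict if $\nabla f(y)\neq0$ and $f(u)<f(x)$, because then $u+t\nabla f(y)\in L(x)$ for small $t>0$.

**Lemma 2.1:** Step 3 can always be carried out. For any choice of the $h_i$, the $\alpha_i$ are positive and
$$\nabla f(x)^T(y^{i+1}-x)=-\sum_{l=0}^{i}h_l\|p^l\|^2<0. \tag{2.3}$$

*Proof.* Suppose $\alpha_i>0$ and $p^i\ne0$. By (2.1), $p^i$ is a descent direction at $y^i$. The last point of the ray $\{y^i+hp^i:h\ge0\}$ in the compact set $L(x)$ therefore has $h>0$, and it lies on $C(x)$. Thus $h_i$ exists, and (2.3) follows from (2.1).

By (2.3), some point $u$ between $x$ and $y^{i+1}$ has $f(u)<f(x)$. If $\nabla f(y^{i+1})\neq0$, the strict form of (2.2) gives $\nabla f(y^{i+1})^T(y^{i+1}-x)>0$. Hence $\alpha_{i+1}$ is defined and positive. ■

### 2.2 An orthogonal basis

Put $w^i=p^i-p^{i+1}=(P^{i+1}-P^i)g^0$. This vector lies in $V_{i+1}\cap V_i^\perp$. So the $w^i$ are mutually orthogonal, and $p^i=w^i+p^{i+1}$ is an orthogonal decomposition. In particular $\|p^{i+1}\|\le\|p^i\|$.

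**Lemma 2.2:** Algorithm 2.1 stops with $1\le j\le n$. The vectors $w^0,\dots,w^{j-1}$ are an orthogonal basis of $V_j$, this space contains $\nabla f(x)$ and $\nabla f(y^j)$, and
$$\sum_{i<j}\|w^i\|^2=\|\nabla f(x)\|^2 .$$

*Proof.* If $w^i=0$, then (2.1) gives $\alpha_{i+1}\nabla f(y^{i+1})^Tp^i=-\|p^i\|^2<0$. This contradicts (2.2) with $y=y^{i+1}$ and $u=y^i$. The $w^i$ are thus nonzero and orthogonal, so there are at most $n$ of them. They form a basis of $V_j$ because $\dim V_j\le j$. Finally, $p^j=0$ means that $g^0,g^j\in V_j$, and it gives $\sum_{i<j} w^i=p^0=-\nabla f(x)$. ■

## 3 The minimization algorithm and its global convergence

**Algorithm 3.1** ([6]): Let $x_0\in\Omega$, $0<m_1<1/2$ and $m_1<m_2<1$. For $k=0,1,\dots$:

*Step 1.* If $\nabla f(x_k)=0$, stop.

*Step 2.* Obtain $d_k$ by applying Algorithm 2.1 at $x_k$.

*Step 3.* Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies the Wolfe conditions
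$$f(x_k+\lambda_kd_k)\le f(x_k)+m_1\lambda_k\nabla f(x_k)^Td_k, \tag{3.1}$$
$$\nabla f(x_k+\lambda_kd_k)^Td_k\ge m_2\nabla f(x_k)^Td_k, \tag{3.2}$$
and $\lambda_k=1$ whenever that value is acceptable.

If the algorithm stops, we regard the sequence as constant from then on. Statements about steps refer to those actually taken.

**Theorem 3.1:** Algorithm 3.1 is well defined and $\nabla f(x_k)\to0$. The sequence $\{x_k\}$ has limit points, and all of them are stationary.

*Proof.* Let $\varphi(\lambda)=f(x_k+\lambda d_k)$ and $q=-\varphi'(0)$. Then $q>0$ by (2.3), and $\varphi(2)=\varphi(0)$. So $\varphi(\lambda)+m_1q\lambda$ attains its minimum over $[0,2]$ at an interior point, and that point satisfies (3.1) and (3.2).

All iterates lie in $L(x_0)$. Let $D$ be the diameter of this set and let $M_0>0$ bound $\|H\|$ on it. Taylor's formula between $x_k$ and $y^1=x_k-h_0\nabla f(x_k)$, where $f$ has equal values, gives $h_0\ge2/M_0$. Then (2.3) gives $q\ge\|\nabla f(x_k)\|^2/M_0$. By (3.2),
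$$(1-m_2)q\le\varphi'(\lambda_k)-\varphi'(0)\le\lambda_kM_0D^2 .$$
Inserting these bounds in (3.1), we obtain
$$f(x_k)-f(x_{k+1})\ge m_1\lambda_kq\ge\frac{m_1(1-m_2)}{M_0^3D^2}\,\|\nabla f(x_k)\|^4 .$$
The left side tends to zero, since $f$ is bounded below on $L(x_0)$. The remaining claims follow from compactness. ■

**Remark 3.1:** In [6] the right side of (3.2) is printed with an additional factor $\lambda_k$, although the text calls (3.1) and (3.2) the Wolfe conditions. We read this as a misprint, since an acceptable step might then fail to exist. This happens for a convex $\varphi$ whose derivative rises very quickly from $-q$ to $-m_1q/2$ and stays there until $\lambda=1$.

All our convergence statements nevertheless hold for sequences that satisfy the printed condition. For $\lambda_k\le1$ it implies (3.2), and at $\lambda_k=1$ the two coincide. For $\lambda_k>1$, (3.1) alone gives a decrease of at least $m_1\|\nabla f(x_k)\|^2/M_0$.

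## 4 The local rate of convergence

### 4.1 An estimate for one iteration

Fix $x$ with $\nabla f(x)\neq 0$ and apply Algorithm 2.1. In this subsection we assume that, for all $u,v\in L(x)$,
$$mI\preceq H(u)\preceq MI,\qquad \|H(u)-H(v)\|\le\delta m, \tag{4.1}$$
where $m>0$ and $0\le\delta\le1$. We put $\kappa=M/m$.

For $u\in L(x)$, Taylor's formula gives $0\ge\nabla f(x)^T(u-x)+\frac m2\|u-x\|^2$. Hence
$$\|u-x\|\le 2\|\nabla f(x)\|/m\qquad\text{for } u\in L(x). \tag{4.2}$$
This bound holds at any point $x$ such that $H\succeq mI$ on $L(x)$.

For $y,z\in C(x)$ put $c(y,z)=\nabla f(y)^T(y-z)$. Since $f(y)=f(z)$, Taylor's formula gives $c(y,z)=\frac12(z-y)^TH(u)(z-y)$ for some $u$ on the chord. Therefore
$$\tfrac m2\|z-y\|^2\le c(y,z)\le\tfrac M2\|z-y\|^2,\qquad |c(z,y)-c(y,z)|\le\delta\,c(y,z). \tag{4.3}$$
For $i\ge1$ we have $y^i\ne x$ by (2.3), so $c(y^i,x)>0$ and $\alpha_i=c(x,y^i)/c(y^i,x)$. The last inequality in (4.3), used in both orders, shows that $\alpha_i$ and $1/\alpha_i$ are within $\delta$ of $1$. Thus
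$$|\alpha_i-1|\le\delta,\qquad \tfrac12\le\alpha_i\le2\qquad(0\le i\le j). \tag{4.4}$$

**Lemma 4.1:** Under (4.1), $\|p^i\|\le2\kappa\|w^i\|$ for $0\le i<j$.

*Proof.* By (2.1),
$$\nabla f(y^i)^Tw^i=-\|w^i\|^2/\alpha_i\le0,\qquad \nabla f(y^{i+1})^Tp^{i+1}=-\|p^{i+1}\|^2/\alpha_{i+1}\le0 .$$
Consequently
$$Mh_i\|p^i\|\,\|w^i\|\ \ge\ \big(\nabla f(y^{i+1})-\nabla f(y^i)\big)^Tw^i\ \ge\ \nabla f(y^{i+1})^Tp^i\ =\ \frac{c(y^{i+1},y^i)}{h_i}\ \ge\ \frac m2h_i\|p^i\|^2 .\quad ■$$

The next lemma is the central estimate.

**Lemma 4.2:** Under (4.1), the vector $r=\nabla f(x)+\nabla f(y^j)$ satisfies $\|r\|\le256\,\kappa^3\delta\,\|\nabla f(x)\|$.

*Proof.* For $i\le l\le j$, relation (2.1) with $v=y^l-y^i$ reads
$$\alpha_i\,c(y^i,y^l)=-\nabla f(x)^T(y^l-y^i)=(p^i)^T(y^l-y^i). \tag{4.5}$$
Take first $l=i+1$. By (4.3) and (4.4) we get $h_i\|p^i\|^2\le Mh_i^2\|p^i\|^2$, so $h_i\ge1/M$.

Now take $l=j$ and write $c_i=c(y^i,y^j)$. The same inequalities give $c_i\le2\|p^i\|(2c_i/m)^{1/2}$, so $c_i\le8\|p^i\|^2/m$. The first equality in (4.5) also yields the identity
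$$r^T(y^j-y^i)=c(y^j,y^i)-\alpha_ic_i . \tag{4.6}$$
By (4.3) and (4.4), each of $c(y^j,y^i)$ and $\alpha_ic_i$ is within $\delta c_i$ of $c_i$. Hence
$$|r^T(y^j-y^i)|\le16\,\delta\,\|p^i\|^2/m\qquad(0\le i\le j).$$

We subtract twice, recalling that $\|p^{i+1}\|\le\|p^i\|$. Since $h_ip^i=(y^j-y^i)-(y^j-y^{i+1})$ and $h_i\ge1/M$,
$$|r^Tp^i|\le32\,\kappa\delta\,\|p^i\|^2 .$$
This also holds for $i=j$, where $p^j=0$. Since $w^i=p^i-p^{i+1}$, Lemma 4.1 then gives
$$|r^Tw^i|\le64\,\kappa\delta\,\|p^i\|^2\le256\,\kappa^3\delta\,\|w^i\|^2\qquad(0\le i<j).$$
By Lemma 2.2, $r$ lies in the space with orthogonal basis $w^0,\dots,w^{j-1}$, and
$$\|r\|^2=\sum_{i<j}\frac{(r^Tw^i)^2}{\|w^i\|^2}\le(256\,\kappa^3\delta)^2\sum_{i<j}\|w^i\|^2=(256\,\kappa^3\delta)^2\,\|\nabla f(x)\|^2 .\quad ■$$

**Lemma 4.3:** Under (4.1):

a) $\|\nabla f(x+d)\|\le129\,\kappa^3\delta\,\|\nabla f(x)\|$.

b) If $\delta\le\min\{1-2m_1,m_2\}$, the unit step along $d$ satisfies (3.1) and (3.2).

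*Proof.* a) Since $y^j=x+2d$,
$$2\nabla f(x+d)-r=\int_0^1\big[H(x+td)-H(x+d+td)\big]\,d\;\mathrm dt .$$
The norm of the right side is at most $\delta m\|d\|$, which is at most $\delta\|\nabla f(x)\|$ by (4.2). Now apply Lemma 4.2.

b) Let $\varphi(\lambda)=f(x+\lambda d)$ and $q=-\varphi'(0)$. From $\varphi(2)=\varphi(0)$ and Taylor's formula, $q=\varphi''(\xi)\ge m\|d\|^2$ for some $\xi\in[0,2]$. So (4.1) gives $|\varphi''-q|\le\delta q$ on $[0,2]$. Integrating,
$$\varphi(1)-\varphi(0)\le-\tfrac12(1-\delta)q\le-m_1q,\qquad \varphi'(1)\ge-\delta q\ge-m_2q .\quad ■$$

**Remark 4.1:** For a strictly convex quadratic one may take $\delta=0$. Part a) then recovers the fact that $d$ is Newton's direction.

### 4.2 Convergence of the iterates

We return to the general hypotheses of Section 2.

**Theorem 4.1:** Let $x^*$ be a stationary point with $H(x^*)\succ0$. Then $x^*$ is the unique global minimizer of $f$. It has a neighborhood $U$ such that every sequence generated by Algorithm 3.1 that starts in $U$, or enters $U$, converges to $x^*$.

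*Proof.* Choose a closed ball $B\subset\Omega$ centered at $x^*$ on which $mI\preceq H\preceq MI$, with $m>0$. Then $x^*$ is the unique minimizer of $f$ on $B$, so $b=\min_{\partial B}f>f(x^*)$. The set $U=\{u\in\Omega:f(u)<b\}$ is open and convex, contains $x^*$, and misses $\partial B$. Hence $U\subset B$, which proves the first claim.

Once an iterate lies in $U$, so do all later ones. For these we have $x^*\in L(x_k)\subset B$, and (4.2) gives
$$\|x_k-x^*\|\le2\|\nabla f(x_k)\|/m. \tag{4.7}$$
The right side tends to zero by Theorem 3.1. ■

**Theorem 4.2:** Suppose the sequence generated by Algorithm 3.1 converges to $x^*$ and $H(x^*)\succ0$. Let $0<m\le M$ bound the eigenvalues of $H$ near $x^*$, and put $\kappa=M/m$. Then $\lambda_k=1$ for all large $k$, and the convergence is Q-superlinear. If $H$ is Lipschitz continuous near $x^*$ with constant $\Lambda$, then for all large $k$
$$\|x_{k+1}-x^*\|\le1032\,\kappa^5\,\frac{\Lambda}{m}\,\|x_k-x^*\|^2 .$$

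*Proof.* The point $x^*$ is stationary by Theorem 3.1. Take $B$ and $U$ as in the previous proof, with $B$ so small that the assumed bounds hold on it. For large $k$ we have $x_k\in U$, so $L(x_k)\subset B$. By (4.2), the diameter of $L(x_k)$ is at most $4\|\nabla f(x_k)\|/m$, which tends to zero. Since $H$ is uniformly continuous on $B$,
$$\delta_k=\frac1m\max_{u,v\in L(x_k)}\|H(u)-H(v)\|\longrightarrow0 .$$
So Lemma 4.3 applies at $x_k$ with $\delta=\delta_k$ for all large $k$, and part b) gives $\lambda_k=1$. Combining (4.7), part a), and $\|\nabla f(x_k)\|\le M\|x_k-x^*\|$, we obtain
$$\|x_{k+1}-x^*\|\le\frac2m\|\nabla f(x_k+d_k)\|\le258\,\kappa^4\,\delta_k\,\|x_k-x^*\| .$$
This is superlinear convergence. In the Lipschitz case,
$$\delta_k\le\frac{4\Lambda\|\nabla f(x_k)\|}{m^2}\le4\kappa\,\frac\Lambda m\,\|x_k-x^*\|,$$
which gives the quadratic bound. ■

## 5 Pseudoconvex functions

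Recall that $f$ is *pseudoconvex* if $f(u)<f(v)$ implies $\nabla f(v)^T(u-v)<0$. Every stationary point of such a function is a global minimizer.

**Theorem 5.1:** In addition to the hypotheses of Section 2, let $f$ be pseudoconvex and have a stationary point $x^*$ with $H(x^*)\succ0$. Then Algorithm 3.1 converges to the global minimizer $x^*$ from every $x_0\in\Omega$. The convergence is Q-superlinear, and it is Q-quadratic if $H$ is Lipschitz continuous near $x^*$.

*Proof.* By Theorem 3.1 the sequence has a stationary limit point. This point is a global minimizer, so it equals $x^*$ by Theorem 4.1. The sequence therefore enters $U$, and Theorems 4.1 and 4.2 apply. ■

## 6 Conclusions

Theorems 3.1, 3.2, 4.1, 4.2 and 5.1 of [6] have been recovered under their original hypotheses, with (3.2) read as in Remark 3.1. The matrix analysis of Appendix B of [6] is replaced by Lemmas 4.1 and 4.2, which use only Taylor's formula and orthogonal projection. The same proof gives a constant independent of $n$, and a superlinear rate without Lipschitz continuity of the Hessian. We have not tried to optimize the dependence on $\kappa$.
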